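# Near-optimal Regret Bounds for Stochastic Shortest Path with a Noisy Sensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** In stochastic shortest path (SSP), an agent that does not know the dynamics must reach a goal cheaply in each of $K$ episodes. Cohen, Kaplan, Mansour and Rosenberg (2020) showed that, up to logarithms, the leading term of the regret need not depend on the smallest cost $c_{\min}$. Their agent sees its state exactly. We determine what happens when the state is reported by a known sensor that errs with probability at most $\eta$. Let $B_\star$ bound the optimal cost, let $H=B_\star/c_{\min}$, and let $S$ and $A$ be the state and action sets. For large $K$, and up to factors polynomial in $|S|$, $|A|$ and $\log K$, the optimal regret is
$$B_\star\sqrt{K\,H^{\kappa(1+o(1))}},\qquad \kappa=\frac{3\log|S|}{3\log|S|+2\log(1/\eta)},$$
whenever $|A|$ and $\log H$ are $|S|^{o(1)}$. In particular, any constant error rate essentially restores the factor $\sqrt{1/c_{\min}}$, and the factor can be removed if and only if $\eta$ is polynomially small in $H$.

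## 1 Introduction

SSP models tasks that end when a goal is reached. The first regret bound for it, by Tarbouriech et al. (2020), grew with $\sqrt{K/c_{\min}}$. Cohen et al. (2020) proved two bounds. Ignoring $|S|$, $|A|$ and logarithms, their Hoeffding-type bound is $B_\star\sqrt{KH}$ and their Bernstein-type bound is $B_\star\sqrt K$. Since $H$ bounds the expected duration of an optimal episode, the second bound says that long tasks are no harder to learn than short ones of the same cost.

The tasks that motivate SSP, such as driving and flying, rely on sensors, and a long episode contains many wrong readings. We ask how accurate the sensor must be for that conclusion to survive, and what the regret is otherwise.

Both answers are given by the number
$$d_\star=\frac{\log H}{\log\big(|S|\,\eta^{-2/3}\big)}.$$
Sensor noise makes a problem with $|S|$ states about as hard as a fully observed one with $|S|^{d_\star}=H^\kappa$ states. As $\eta$ grows from zero to a constant, the regret moves from the Bernstein-type rate to the Hoeffding-type rate.

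The exponent $2/3$ arises as follows. Consider a rare hidden path that stays apart from a common one for $d$ steps. Any sequence of readings is wrong about at least one of the two paths at every step. Each error charged to the common path multiplies the variance of the background noise by $\eta$. Each error charged to the rare path multiplies the squared signal by $\eta^2$. The worst case charges $2d/3$ errors to the first and $d/3$ to the second.

Our upper bound turns this into a squared regret of about $B_\star^2K(|S|^d+H\eta^{2d/3})$, whose terms balance at $d=d_\star$. Its main tool is a bound on how fast the Bayes filter forgets, which holds for all priors at once. Our lower bound is a two-stage lock that realizes the worst split.

### 1.1 Related work

With exact observations, minimax regret for SSP was obtained by Cohen et al. (2021) and Tarbouriech et al. (2021). The parallel question of horizon dependence in episodic problems was posed by Jiang and Agarwal (2018); see Zhou et al. (2026) for recent bounds.

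Our model is a revealing partially observable MDP (Jin et al., 2020; Liu et al., 2022; Chen et al., 2023). The regret bounds in those works assume a fixed horizon and are polynomial in it, even as $\eta\to0$. Russo et al. (2025) study known sensors in the average-reward setting, assuming that all transition probabilities are bounded away from zero. We make no such assumption.

Several ingredients are borrowed. The algorithm combines the optimistic maximum likelihood method of Liu et al. (2022) with the intervals of bounded cost of Cohen et al. (2020). Exterior products were used to study filter stability by Atar and Zeitouni (1997). Forgetting in expectation was proved by Golowich et al. (2022), and for nearly exact sensors by Song et al. (2025). One step of our analysis is a coverability argument in the sense of Xie et al. (2023). Locks are a standard source of lower bounds (Krishnamurthy et al., 2016).

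## 2 Preliminaries and Main Results

Let $g\notin S$ be an absorbing goal and let $S^+=S\cup\{g\}$. Each action $a$ has a transition matrix $P_a$ on $S^+$. The *sensor* is a stochastic matrix $Z$ on $S^+$. In state $s$ the agent receives a *reading* $o\sim Z(s,\cdot)$, chooses $a$, pays $c(o,a)$, and moves to $s'\sim P_a(s,\cdot)$. Policies may use all past readings. Let $J^\star(b)$ be the optimal expected total cost when the initial state has law $b$.

**Assumption 1.** For some $\eta\in(0,1/64]$, every $s\in S$ satisfies $Z(s,s)\ge1-\eta$ and $Z(s,g)=0$. Also $Z(g,g)=1$.

**Assumption 2.** We have $c(g,a)=0$, and $c(o,a)\in[c_{\min},1]$ for $o\in S$, with $c_{\min}>0$. There is $B_\star\ge1$ with $J^\star(b)\le B_\star$ for all $b$.

When $Z$ is the identity, this is the positive-cost model of Cohen et al. (2020).

**Learning formulation.** The learner knows $Z$, $c$, $B_\star$ and $K$, but not $P$. Each episode starts at $s_{\rm init}$ and ends when $g$ is read. The regret $R_K$ is the total cost of $K$ episodes minus $KJ^\star(s_{\rm init})$.

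We assume $|S|,|A|\ge2$ and $\delta\le1/3$. We write $X\lesssim Y$ if $X\le\big(|S||A|\log(KH/\delta)\big)^{C}\,Y$ for an absolute constant $C$.

### 2.1 Summary of our results

**Upper bound.**

**Theorem 2.1.** There is an absolute constant $C$ such that, if $K\ge(|S||A|H\log(1/\delta))^C$, then with probability at least $1-\delta$ Algorithm 1 completes all episodes and
$$R_K\lesssim B_\star\sqrt{K\,\min\big\{H,\ (10|A|^2|S|)^{d_\star}\big\}}.$$

**Lower bound.**

**Theorem 2.2.** Suppose $d_\star\ge5$, $|S|\ge400d_\star$ and $K\ge H$. For every learner there is an instance satisfying Assumptions 1 and 2, in which every step outside the goal costs $c_{\min}$, such that
$$\mathbb E[R_K]\ge c_1B_\star\sqrt{\frac K{d_\star}\Big(\frac{|S|}{3d_\star}\Big)^{d_\star-5}}.$$
Here $c_1>0$ is an absolute constant. Two actions suffice.

For $d_\star<5$, Theorem 2.1 already gives the fully observed rate $B_\star\sqrt K$.

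**Consequences.**

**Corollary 2.3.** Fix $a\ge0$, $|A|$ and $\delta$. Let $H\to\infty$ with $(\log H)^{\omega(1)}\le|S|\le H^{o(1)}$ and $\eta=|S|^{-a}/64$. Let $K$ be a sufficiently large fixed power of $H$. Then both bounds equal
$$B_\star\sqrt{K\,H^{\frac3{3+2a}+o(1)}}.$$

**Corollary 2.4.** Let $\eta$ be a function of $H$. Consider the guarantee that $R_K\lesssim B_\star\sqrt K$ with probability $1-\delta$, for all $K$ above a polynomial threshold. Allowing the exponents to depend on that function, the guarantee is achievable if and only if $\eta\le H^{-\gamma}$ for some fixed $\gamma>0$.

The results are statistical. Algorithm 1 is not computationally efficient, and we do not optimize the polynomial factors or the threshold on $K$. The exact exponent remains open for unknown sensors and for $|A|=|S|^{\Omega(1)}$. The lemmas below are proved in Appendix A, and the lower bound and corollaries in Appendix B.

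## 3 A Hoeffding-type Regret Bound

Set $U=3B_\star\lceil\log_2(8|S|K)\rceil$ and $L=\lfloor U/c_{\min}\rfloor+1$, so that $9H\le L\lesssim H$.

The learner plays in *intervals*. An interval succeeds when $g$ is read, and *fails* as soon as its cost exceeds $U$. It has at most $L$ readings and costs at most $2U$. Its *loss* is its cost, plus $4U$ if it fails. An interval is *fresh* if it begins an episode.

Let $\epsilon_0=1/\lceil12|S^+|KL/\delta\rceil$. Let $\mathcal G$ be the set of models $Q$ in which $g$ is absorbing and every $Q_a(s,s')$ with $s\in S$ is a positive integer multiple of $\epsilon_0$. Put $\beta=\log(16|\mathcal G|/\delta)$, so $\beta\lesssim1$.

**Algorithm 1.** Set $\mathcal C_1=\mathcal G$. For intervals $m=1,2,\dots$:

1. Choose a model $Q_m\in\mathcal C_m$ and a deterministic policy $\pi_m$. If $m$ is fresh, minimize the expected loss from $s_{\rm init}$. Otherwise, minimize the largest failure probability over starting states.
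2. Follow $\pi_m$ until the interval ends.
3. Let $\mathcal L_m(Q)$ be the likelihood of all readings so far, and set
$$\mathcal C_{m+1}=\Big\{Q\in\mathcal C_m:\ \mathcal L_m(Q)\ge e^{-\beta}\max_{Q'\in\mathcal C_m}\mathcal L_m(Q')\Big\}.$$

### 3.1 Analysis

We study the first $2K$ intervals, letting the algorithm run past episode $K$ if necessary.

**Lemma 3.1.** There is $\bar P\in\mathcal G$ such that the laws of the first $2K$ intervals under $P$ and $\bar P$ are within total variation $\delta/4$. Under $\bar P$, some policy has expected loss at most $J^\star(s_{\rm init})+2U/K$ from $s_{\rm init}$, and some policy fails with probability at most $1/4$ from every state.

For the rest of the upper bound we therefore write $P$ for $\bar P$. The symbol $J^\star$ keeps its meaning.

**Notation.** Beliefs and the unit vectors $e_s$ are row vectors. Let $D_o=\operatorname{diag}Z(\cdot,o)$. A *word* is a sequence $w=(o_1,a_1,\dots,o_n,a_n)$, of length $n$, and
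$$\Gamma^Q_w=D_{o_1}Q_{a_1}\cdots D_{o_n}Q_{a_n}.$$

Given the past, interval $m$ defines a finite tree. Its nodes are the words that $\pi_m$ can produce, and its leaves are the outcomes of the interval. A dummy action follows the reading $g$. We write $ho$ for the child of $h$ with reading $o$, and $a$ for the action taken there.

For $Q\in\mathcal G$, let $Q(h)$ be the probability of visiting $h$, given the past. Let $b_h^Q$ be the conditional law of the state at $h$, before the next reading, and put $b_h=b_h^P$. All models in $\mathcal G$ give positive probability to the same nodes, and we ignore the other nodes.

Sums over $h$ range over internal nodes. The *mass* of a set of nodes is the sum of their probabilities $P(h)$, so the internal nodes have mass at most $L$. Define
$$\operatorname{err}^Q(h)=\sum_{o:\ ho\text{ internal}}\|b_hD_o(P_a-Q_a)\|_1\le2.$$
Let $\Delta_m(Q)$ be the squared Hellinger distance, $1-\sum\sqrt{pq}$, between the laws of the leaf under $P$ and $Q$.

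**High probability events.**

**Lemma 3.2.** With probability at least $1-\delta/4$, for all $m$ we have $P\in\mathcal C_m$, and every $Q\in\mathcal C_m$ satisfies
$$\sum_{j<m}\Delta_j(Q)\le2\beta,\qquad\sum_{j<m}\ \sum_{h\text{ visited in }j}\operatorname{err}^Q(h)^2\le400\beta.$$

**Lemma 3.3.** There are numbers $y_m\ge0$, each determined before interval $m$, with the following properties.

1. With probability at least $1-\delta/2$, the event of Lemma 3.2 holds and $\sum_{m\le2K}y_m\lesssim1$.
2. For $Q\in\mathcal C_m$ and any set $\mathcal H$ of internal nodes of mass $\nu$,
$$\sum_{h\in\mathcal H}P(h)\operatorname{err}^Q(h)\le\sqrt{\nu y_m}+2Ly_m.$$
3. For $Q\in\mathcal C_m$, the laws of the leaf under $P$ and $Q$, both started from the true belief, are within total variation $\omega_m:=\sqrt{Ly_m}+2Ly_m$.

**Regret analysis.** Call interval $m$ *good* if $\omega_m\le L^{-4}$. Let $\mathcal F$ be the set of good fresh intervals among the first $2K$. For $m\in\mathcal F$, let $\operatorname{gap}_m$ be the absolute difference between the expected losses under $P$ and $Q_m$, divided by $6U$.

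**Lemma 3.4.** With probability at least $1-3\delta/4$, the event of Lemma 3.3 holds, all episodes are completed within $2K$ intervals, and
$$R_K\lesssim B_\star\Big(\sqrt K+\sum_{m\in\mathcal F}\operatorname{gap}_m\Big).$$

We work on this event from now on. Good intervals have $\omega_m\le3\sqrt{Ly_m}$, so Cauchy–Schwarz gives
$$\sum_{m\in\mathcal F}\operatorname{gap}_m\le\sum_{m\in\mathcal F}\omega_m\lesssim\sqrt{KL}.\tag{1}$$
Thus $R_K\lesssim B_\star\sqrt{KH}$.

## 4 A Bernstein-type Regret Bound

We now improve (1) for the same algorithm.

We may assume $\eta\ge\min\{H^{-3/2},1/64\}$. Raising $\eta$ to this value preserves Assumption 1 and leaves $d_\star\le1$. By (1), we may also assume $(10|A|^2|S|)^{d_\star}\le H$.

Put $d=\max\{1,\lceil d_\star\rceil\}$. A *window* is a word of length $d+1$. The number of windows is $N=(|S^+||A|)^{d+1}\lesssim H$.

### 4.1 Doubt and forgetting

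Fix a model $Q$, a prior $b$, and a word $w$ with $q_b(w):=b\Gamma^Q_w\mathbf 1>0$. Let $\theta_i$ be the posterior probability that reading $i$ is wrong, computed just after it is received. The *doubt* of that reading is $\max\{\theta_i,\eta\}$. Let $\Pi_b(w)$ be the product of the doubts along $w$.

A set of words of length $n$ is *consistent* if one deterministic policy can produce all of them. The words of length $n$ split into $|A|^n$ consistent sets, one for each action sequence. Write
$$\|x\wedge y\|=\sum_{s<s'}|x_sy_{s'}-x_{s'}y_s|.$$

The next lemma says that words of high doubt are rare, and that words of low doubt erase the prior. We will need the fact that its majorants do not depend on $b$.

**Lemma 4.1.** Fix $Q$ and $n$.

1. There are nonnegative column vectors $\gamma(w)$, whose sum over any consistent set is at most $(3\eta)^n\mathbf 1$, such that $q_b(w)\Pi_b(w)\le b\,\gamma(w)$ for all $b$.
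2. For any beliefs $x,y$ there are numbers $\zeta_{x,y}(w)\ge0$, whose sum over any consistent set is at most $5^n$, such that whenever $\alpha\ge0$ and $b\ge\alpha y$,
$$\alpha\,\|x\Gamma^Q_w\wedge y\Gamma^Q_w\|\le q_b(w)\Pi_b(w)\,\zeta_{x,y}(w).$$
3. Let $\zeta^Q(w)=\sum_{s,s'}\zeta_{e_s,e_{s'}}(w)$. If $t$ is the conditional probability of reading $o$ after $w$ from prior $b$, then
$$\|\Gamma^Q_w(D_o\mathbf 1-t\mathbf 1)\|_\infty\le2\Pi_b(w)\zeta^Q(w).$$

A first consequence is that errors in the beliefs do not accumulate.

**Lemma 4.2.** For $m\in\mathcal F$ there is $W_m$, with $1/K\le W_m\lesssim\omega_m+1/K$, such that every $Q\in\mathcal C_m$ satisfies
$$\sum_hP(h)\|b_h-b_h^Q\|_1\le W_m.$$

In particular $W_m\lesssim\eta$ and, by (1), $\sum_{m\in\mathcal F}W_m\lesssim\sqrt{KL}$.

### 4.2 Analysis

Fix $\mu>0$ and $m\in\mathcal F$, and compute doubts under $Q=Q_m$. An internal node is:

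- *alarmed* if its depth is at most $d$, or its last $d$ doubts have product above $\mu$;
- *switching* if exactly one of it and its parent is alarmed;
- *calm* if its depth exceeds $d$ and its last $d+1$ doubts have product at most $\mu$.

Doubts are at most one, so all non-alarmed nodes and all switching nodes are calm. Let $v_h\in[0,1]$ be the expected loss under $Q$ given $h$, divided by $6U$.

**Lemma 4.3.** For $m\in\mathcal F$,
$$\begin{aligned}\operatorname{gap}_m\le{}&\sum_{h\text{ alarmed}}P(h)\operatorname{err}^Q(h)\\
&+\sum_{h\text{ not alarmed}}\sum_oP(h)\,|P(o\mid h)-Q(o\mid h)|\,|v_{ho}-v_h|\\
&+2\sum_{h\text{ switching}}\sum_oP(h)\,|P(o\mid h)-Q(o\mid h)|.\end{aligned}$$

Although $Q_m$ changes with $m$, almost all alarms are covered by one fixed measure on windows.

**Lemma 4.4.** There is a function $\phi$ on windows, independent of $m$, with $\sum_w\phi(w)\lesssim L(6|A|\eta)^d/\mu$ and the following property. For each $m\in\mathcal F$, the nodes that are alarmed or switching split into two sets $\mathcal X_m$ and $\mathcal Y_m$. The mass of $\mathcal X_m$ is $\lesssim1$. Every node of $\mathcal Y_m$ ends in a window, and those ending in $w$ have mass at most $\phi(w)$.

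Next we distribute the Hellinger distance of an interval among the windows.

**Lemma 4.5.** Let $j$ be fresh and $Q\in\mathcal G$. Let $u$ range over windows, and over windows followed by one reading. There are $I_j(u)\ge0$ with $\sum_uI_j(u)\lesssim\Delta_j(Q)$ such that, for every set $\mathcal H$ of nodes $h$ for which $hu$ is a node,
$$\sum_{h\in\mathcal H}P(h)\,|P(u\mid h)-Q(u\mid h)|\le\sqrt{I_j(u)\sum_{h\in\mathcal H}P(hu)}+96L\Delta_j(Q).$$

The main step bounds the prediction errors at calm nodes.

**Lemma 4.6.** Let $f_m(h,o)\in[0,1]$ vanish unless $h$ is calm, and put
$$\sigma_m^2(w)=\sum_{h\text{ ending in }w}\sum_oP(h)\max\{P(o\mid h),Q_m(o\mid h)\}\,f_m(h,o)^2.$$
Then, with $m$ ranging over $\mathcal F$,
$$\begin{aligned}&\sum_m\sum_{h,o}P(h)\,|P(o\mid h)-Q_m(o\mid h)|\,f_m(h,o)\\
&\quad\lesssim\min\Big\{N\sum_{m,w}\sigma_m^2(w),\ K\sum_w\max_m\sigma_m^2(w)\Big\}^{1/2}+\mu(5|A|)^d\sqrt{KL}+\sqrt K.\end{aligned}$$

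**Proof of Theorem 2.1.** Let $\Phi=\sum_w\phi(w)$. We sum the three terms of Lemma 4.3 over $\mathcal F$.

By Lemmas 3.3 and 4.4, the first terms sum to $\lesssim\sqrt{K(1+\Phi)}+L$.

For the second terms, take $f_m(h,o)=|v_{ho}-v_h|$ at non-alarmed nodes. Under $Q=Q_m$ the process $v_h$ is a martingale in $[0,1]$, so $\sum_{h,o}Q(ho)f_m(h,o)^2\le1$. Moreover,
$$P(h)\max\{P(o\mid h),Q(o\mid h)\}\le2Q(ho)+|P(ho)-Q(ho)|+|P(h)-Q(h)|\,Q(o\mid h).$$
Hence $\sum_w\sigma_m^2(w)\le2+4L\omega_m\le3$. We use the first entry of the minimum in Lemma 4.6.

For the third terms, apply Lemma 4.6 twice with indicator weights. The switching nodes in $\mathcal X_m$ give $\sum_w\sigma_m^2(w)\lesssim1$, and we use the first entry. Those in $\mathcal Y_m$ give $\sigma_m^2(w)\le2\phi(w)$, and we use the second.

Since $L\lesssim\sqrt K$, we obtain
$$\sum_{m\in\mathcal F}\operatorname{gap}_m\lesssim\sqrt{NK}+\sqrt{KL}\left(\sqrt{\frac{(6|A|\eta)^d}\mu}+\mu(5|A|)^d\right).$$
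Choose $\mu=(30|A|^2\eta)^{d/3}/(5|A|)^d$. Both terms in parentheses then equal $(30|A|^2\eta)^{d/3}$. Since $d\ge d_\star$, we have $H\eta^{2d/3}\le|S|^d$. Using $30^{2/3}<10$ and $d\le d_\star+1$, the sum is $\lesssim\sqrt{K(10|A|^2|S|)^{d_\star}}$. Lemmas 3.1 and 3.4 complete the proof. ∎

## Appendix A. Proofs

Assumption 1 gives $\|xZ-x\|_1\le2\eta\|x\|_1$ for every row vector $x$. Therefore
$$\|x\|_1\le2\|xZ\|_1.\tag{2}$$

### A.1 Proofs for Section 3

**Proof of Lemma 3.1.** Let $n_0=1/\epsilon_0$ and $n=|S^+|$. In each row other than $g$, replace each entry $p$ by $(1+\lfloor(n_0-n)p\rfloor)/n_0$, and add the missing mass to one entry. The row moves by at most $3n\epsilon_0$ in $\ell_1$, hence by at most $\delta/(8KL)$ in total variation. Coupling $2KL$ steps proves the first claim.

The belief MDP of $P$ has nonnegative costs, finitely many actions and countably many reachable beliefs. It therefore has a deterministic stationary optimal policy (Strauch, 1966). From any belief, this policy pays more than $2B_\star$ with probability at most $1/2$. One step costs at most $B_\star$, so by iteration it pays more than $3iB_\star$ with probability at most $2^{-i}$.

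The policy thus fails with probability at most $1/(8|S|K)$. When initialized with the uniform belief on $S$, it fails with probability at most $1/8$ from each state. Passing to $\bar P$ changes the law of one interval by at most $1/(8K)$, which gives both remaining claims. ∎

**Proof of Lemma 3.2.** Each ratio $\mathcal L_m(Q)/\mathcal L_m(P)$ is a nonnegative martingale. By Ville's inequality and a union bound, all these ratios stay below $e^\beta$ with probability at least $1-\delta/16$. Then $P$ is never removed.

Partition the readings into blocks by stopping times. Let $\Sigma$ be the running sum of the conditional squared Hellinger distances of the blocks. Then $e^\Sigma\sqrt{\mathcal L(Q)/\mathcal L(P)}$ is a supermartingale. So, with probability at least $1-\delta/16$, every $Q\in\mathcal C_m$ has $\Sigma\le3\beta/2$ at the end of interval $m-1$, provided $P$ has not been removed.

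Apply this to three partitions: whole intervals, and the two ways of cutting each interval into consecutive pairs of readings. The first gives the bound on $\sum_j\Delta_j(Q)$.

For the other bound, write
$$b_hD_o(P_a-Q_a)=(b_hD_oP_a-b_h^QD_oQ_a)+(b_h^Q-b_h)D_oQ_a.$$
Let $p,q$ be the two laws of the next two readings, truncated at a leaf. By (2), $\operatorname{err}^Q(h)\le4\|p-q\|_1$. Its square is at most $128$ times their squared Hellinger distance. Every visited internal node starts such a block in one of the two pairings, so the squares sum to at most $384\beta$. ∎

**Proof of Lemma 3.3.** The quantity
$$\|P-Q\|_{(m)}=\Big(\sum_{h\text{ visited in }m}\operatorname{err}^Q(h)^2\Big)^{1/2}$$
is a seminorm of $P-Q$. Apply Lemma C.1 with $\tau=1$. On the event of Lemma 3.2, each $Q\in\mathcal C_m$ satisfies
$$\|P-Q\|_{(m)}^2\le\lambda_m\big(2|S||A|+400\beta+\|P-Q\|_{(m)}^2\big).$$
Hence $Y_m:=\max_{Q\in\mathcal C_m}\min\{1,\|P-Q\|_{(m)}^2\}\lesssim\lambda_m$, and $\sum_mY_m\lesssim1$. Let $y_m$ be the expectation of $Y_m$ given the past. Lemma C.2 proves part 1.

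For part 2, apply Cauchy–Schwarz on the event $Y_m<1$. The event $Y_m=1$ has probability at most $y_m$, and on it the errors sum to at most $2L$.

For part 3, take any function from leaves to $[0,1]$. Let $V_h(s)$ be its expectation under $Q$, starting from node $h$ and state $s$. Then $V_h=\sum_oD_oQ_aV_{ho}$, so
$$\Big|\sum_oP(o\mid h)\,b_{ho}V_{ho}-b_hV_h\Big|=\Big|\sum_ob_hD_o(P_a-Q_a)V_{ho}\Big|\le\operatorname{err}^Q(h).\tag{3}$$
Leaves contribute nothing here, because their vectors $V_{ho}$ are constant. Multiply by $P(h)$, telescope, and use part 2. ∎

**Proof of Lemma 3.4.** An interval that is not good has $y_m\ge L^{-9}/9$. The number of such intervals is therefore $\lesssim L^9$. By the assumption on $K$, it is at most $\sqrt K$.

By Lemma 3.1 and $P\in\mathcal C_m$, a fresh interval has expected loss at most $J^\star(s_{\rm init})+2U/K$ under $Q_m$. Its failure probability under $Q_m$ is thus at most $(B_\star+2U/K)/(4U)\le1/4$. A non-fresh interval also fails with probability at most $1/4$ under $Q_m$, from every state.

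By Lemma 3.3, every good interval fails with true probability at most $1/3$. Azuma's inequality shows that, with probability at least $1-\delta/8$, at least $K$ of the first $2K$ intervals succeed.

Let $\ell_m$ be the loss of interval $m$. Each non-fresh interval follows a failure. Summing up to the end of episode $K$,
$$R_K=\sum_{m\text{ fresh}}\big(\ell_m-J^\star(s_{\rm init})\big)+\sum_{m\text{ not fresh}}(\ell_m-4U).$$
The conditional mean of a summand is at most $6U\operatorname{gap}_m+2U/K$ for $m\in\mathcal F$. It is at most zero for good non-fresh intervals, and at most $6U$ otherwise. The maximal form of Azuma's inequality, with failure probability $\delta/8$, finishes the proof. ∎

### A.2 Proofs for Section 4

Split $D_o=D_o^++D_o^-$, where $D_o^+$ keeps only the $(o,o)$ entry. Thus $D_o^-$ accounts for wrong readings, and $\sum_oD_o^-\mathbf 1\le\eta\mathbf 1$.

**Proof of Lemma 4.1.** We drop the superscript $Q$.

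*Part 1.* Define $\bar D_o=D_o^-+D_o^-\mathbf 1e_o+\eta D_o^+$. For $x\ge0$ and $\theta=xD_o^-\mathbf 1/(xD_o\mathbf 1)$, we claim
$$\max\{\theta,\eta\}\,xD_o\le x\bar D_o.$$
Away from coordinate $o$, this holds because $\max\{\theta,\eta\}\le1$. At coordinate $o$, it follows from $\theta\,xD_o^+\mathbf 1\le xD_o^-\mathbf 1$.

Iterating shows that $\gamma(w)=\bar D_{o_1}Q_{a_1}\cdots\bar D_{o_n}Q_{a_n}\mathbf 1$ satisfies the required inequality. The bound on its sum follows from $\sum_o\bar D_o\mathbf 1\le3\eta\mathbf 1$.

*Part 2.* The quantity $\|x\wedge y\|$ is symmetric and is a seminorm in each argument. It is unchanged by adding a multiple of $x$ to $y$. It also satisfies
$$\|x\wedge y\|\le\|x\|_1\|y\|_1,\qquad\|(y\mathbf 1)x-(x\mathbf 1)y\|_1\le2\|x\wedge y\|.\tag{4}$$

We induct on $n$, taking $\zeta=1$ for the empty word. Let $w=(o,a,w')$. For $v\ge0$ write $[v]=vQ_a/\|v\|_1$, with $[0]$ an arbitrary belief. Define
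$$\zeta_{x,y}(w)=\frac{\|xD_o^-\|_1}\eta\,\zeta_{[xD_o^-],[yD_o]}(w')+2\|xD_o^+\|_1\Big(\zeta_{[e_o],[yD_o]}(w')+\zeta_{[yD_o^-],[e_o]}(w')\Big).$$
Over a consistent set this sums to at most $(1+4)5^{n-1}$.

Let $q=\|bD_o\|_1$, $\theta=\|bD_o^-\|_1/q$, $b'=[bD_o]$ and $F=q_{b'}(w')\Pi_{b'}(w')$. Then $q_b(w)\Pi_b(w)=qF\max\{\theta,\eta\}$.

Since $b'\ge(\alpha\|yD_o\|_1/q)[yD_o]$, the induction hypothesis gives, for every $v\ge0$,
$$\alpha\,\|vQ_a\Gamma_{w'}\wedge y\Gamma_w\|\le\|v\|_1\,qF\,\zeta_{[v],[yD_o]}(w').\tag{5}$$
Taking $v=xD_o^-$ accounts for the first term of $\zeta_{x,y}$. If $\theta\ge1/2$, taking $v=xD_o^+$ accounts for the second, and we are done.

Suppose $\theta<1/2$. The vectors $xD_o^+$ and $yD_o^+$ are parallel, so
$$\alpha\,\|xD_o^+Q_a\Gamma_{w'}\wedge y\Gamma_w\|=\alpha\,\|xD_o^+\|_1\|yD_o^-\|_1\,\big\|[yD_o^-]\Gamma_{w'}\wedge[e_o]\Gamma_{w'}\big\|.$$
Here $\alpha\|yD_o^-\|_1\le\theta q$ and $b'\ge\frac12[e_o]$. By induction, the right side is at most $2\theta\|xD_o^+\|_1\,qF\,\zeta_{[yD_o^-],[e_o]}(w')$. This is covered by the third term.

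*Part 3.* By (4), coordinate $s$ has absolute value at most $2\|e_s\Gamma_w\wedge b\Gamma_w\|/q_b(w)$. Expand $b=\sum_{s'}b(s')e_{s'}$ and apply part 2 with $\alpha=b(s')$. ∎

**Proof of Lemma 4.2.** Let $R=\lceil\log_2(2LK/\sqrt{\epsilon_0})\rceil$, so $R\lesssim1$. Write a node at depth $t$ as $h=h_0w$, where $w$ has length $\min\{t,R\}$. Put $x_h=P(h)b_h=x_{h_0}\Gamma^P_w$ and $\hat x_h=x_{h_0}\Gamma^Q_w$. Replacing one transition matrix at a time gives
$$\sum_{|h|=t}\|x_h-\hat x_h\|_1\le\sum_{t-R\le|h'|<t}P(h')\operatorname{err}^Q(h').$$

The map $T_hx=x-(x\mathbf 1)b_h^Q$ has $\ell_1$ norm at most $2$, and $T_hx_h=P(h)(b_h-b_h^Q)$. If $h_0$ is the root then $T_h\hat x_h=0$, because the interval is fresh.

Otherwise let $x=b_{h_0}$ and $y=b^Q_{h_0}$. Every entry of $y$ is at least $\epsilon_0$, so $\|x\Gamma^Q_w\wedge y\Gamma^Q_w\|\le q_y(w)^2/\epsilon_0$. Take the geometric mean of this bound and Lemma 4.1(2) with $b=y$. By (4),
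$$\|T_h\hat x_h\|_1\le2P(h_0)\sqrt{q_y(w)\Pi_y(w)\,\zeta_{x,y}(w)/\epsilon_0}.$$
By Cauchy–Schwarz and Lemma 4.1, the sum over $w$ is at most $2P(h_0)(15\eta)^{R/2}/\sqrt{\epsilon_0}\le P(h_0)/(LK)$. Summing over depths proves the lemma with $W_m=2R\omega_m+1/K$. ∎

**Proof of Lemma 4.3.** Let $V_h$ be as in (3), for the normalized loss, so that $v_h=b_h^QV_h$. Set $\Psi_h=b_hV_h$ at alarmed nodes and $\Psi_h=v_h$ elsewhere. The two expressions agree at the root and at the leaves. Hence
$$\operatorname{gap}_m=\Big|\sum_hP(h)\Big(\sum_oP(o\mid h)\Psi_{ho}-\Psi_h\Big)\Big|.$$

First evaluate each child by the expression used at its parent. For an alarmed parent, (3) gives the first term of the lemma. For any other parent, the identity $v_h=\sum_oQ(o\mid h)v_{ho}$ gives the second.

A correction is needed only at a switching node $h$, where it is at most $P(h)\|b_h-b_h^Q\|_1$. By (2), this gives the third term. ∎

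**Proof of Lemma 4.4.** Let $\theta^P(h,o)$ and $\theta^Q(h,o)$ be the two posterior probabilities that reading $o$ at node $h$ is wrong. Then
$$P(o\mid h)\,|\theta^P-\theta^Q|\le|(b_h-b_h^Q)D_o^-\mathbf 1|+|(b_h-b_h^Q)D_o\mathbf 1|.$$
Summed over $o$, the right side is at most $2\|b_h-b_h^Q\|_1$. By Lemma 4.2, the expected number of steps with $\theta^Q>\theta^P+\eta$ is at most $2W_m/\eta\lesssim1$.

Put an alarmed or switching node in $\mathcal X_m$ if its depth is at most $d+1$, or if such a step occurs among its last $d+1$. Since $d\lesssim1$, the mass of $\mathcal X_m$ is $\lesssim1$. Put the others in $\mathcal Y_m$.

Take $hw\in\mathcal Y_m$, with $w$ a window. This node or its parent is alarmed by its doubts, so the doubts of $w$ under $Q$ have product above $\mu\eta$. Each doubt under $Q$ is at most twice the corresponding doubt under $P$. The product under $P$ therefore exceeds $\mu\eta2^{-d-1}$.

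Apply Lemma 4.1(1) to the true model. It gives $P(w\mid h)\le2^{d+1}\|\gamma(w)\|_1/(\mu\eta)$. Let $\phi(w)$ be $L$ times this bound, and use $\sum_w\|\gamma(w)\|_1\le|S^+|(3|A|\eta)^{d+1}$. ∎

**Proof of Lemma 4.5.** Write $\Delta=\Delta_j(Q)$ and take expectations under $P$. Let $r=Q/P$ on the leaves, so $\mathbb E(\sqrt r-1)^2=2\Delta$. Decompose $r-1=X+Y$, with $X=(r-1)\mathbb 1\{r\le4\}$. Then $Y\ge0$, $\mathbb EX^2\le18\Delta$ and $\mathbb EY\le6\Delta$.

Let a subscript $h$ denote conditional expectation at node $h$. We have
$$P(h)\,|P(u\mid h)-Q(u\mid h)|=P(hu)\,|r_{hu}-r_h|/r_h.$$
If $r_h<1/2$ then $X_h<-1/2$. Such nodes have mass at most $72L\Delta$, which bounds their contribution. Any other node contributes at most
$$2P(hu)|X_{hu}-X_h|+2P(hu)(Y_{hu}+Y_h).$$
The terms involving $Y$ sum to at most $24L\Delta$. For the rest, apply Cauchy–Schwarz with
$$I_j(u)=4\sum_hP(hu)(X_{hu}-X_h)^2,$$
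where the sum is over all $h$ for which $hu$ is a node. By orthogonality of martingale increments, $\sum_uI_j(u)\le4(2d+3)\mathbb EX^2\lesssim\Delta$. ∎

**Proof of Lemma 4.6.** Write each calm node as $hw$, with $w$ a window. Let $\tau=1/(KLN)$.

*Step 1: classes.* For a term $(m,h,w,o)$ of the sum, consider the three numbers
$$P(w\mid h),\qquad\max\{P(o\mid hw),Q_m(o\mid hw)\},\qquad f_m(hw,o).$$
Discard the term if one of them is below $\tau$. Otherwise round them up to powers of two, called $p_1,p_2,f$.

For fixed $(m,w,o,p_1,p_2,f)$, let $\mathcal H_m$ be the set of corresponding nodes $h$. Discard this group if its mass is below $\tau$. All discarded terms together contribute $\lesssim1$.

For each remaining group, round three more numbers up to powers of two: its mass, $\zeta^{Q_m}(w)+1/N$, and $W_m$. Call the results $\nu,\zeta,W$.

A *class* consists of all groups with the same $(w,o,p_1,p_2,f,\nu,\zeta,W)$. It has at most one group per interval, and there are $\lesssim1$ classes per window. Put $\sigma^2=\nu p_1p_2f^2$. Then $\sigma^2\le32\sigma_m^2(w)$ for every interval $m$ in the class.

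Fix a class, containing $n$ intervals. For each of them define a seminorm on column vectors,
$$\|\xi\|_j=\sum_{h\in\mathcal H_j}P(h)\,|b_h\xi|.$$

*Step 2: a linear relation.* Fix $m$ in the class and let $Q=Q_m$. Define
$$z_t=D_o\mathbf 1-t\mathbf 1,\qquad\xi_t=(\Gamma_w^P-\Gamma_w^Q)z_t.$$
For any $j$ in the class and $h\in\mathcal H_j$,
$$\begin{aligned}b_h\xi_t={}&\big[P(wo\mid h)-Q(wo\mid h)\big]-t\big[P(w\mid h)-Q(w\mid h)\big]\\&-(b_h-b_h^Q)\Gamma_w^Qz_t.\end{aligned}\tag{6}$$

For $h\in\mathcal H_m$, put $t_h=Q(o\mid hw)\le p_2$. Since $hw$ is calm, Lemma 4.1(3) gives $\|\Gamma_w^Qz_{t_h}\|_\infty\le2\mu\zeta$. At $t=t_h$, the first line on the right of (6) equals $P(w\mid h)\big(P(o\mid hw)-Q(o\mid hw)\big)$.

Let $t_-$ and $t_+$ be the smallest and largest $t_h$. The function $t\mapsto|b_h\xi_t|$ is convex. So, by Lemma 4.2, the group of interval $m$ contributes at most
$$f\|\xi_{t_-}\|_m+f\|\xi_{t_+}\|_m+2\mu\zeta W.\tag{7}$$

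*Step 3: earlier intervals.* Let $j\le m$ be in the class, so that $Q\in\mathcal C_j$. Apply Lemmas 4.5 and 4.2 to (6), using $t_\pm\le p_2\le\sqrt{p_2}$. This gives
$$f\|\xi_{t_\pm}\|_j\le\sigma\Big(\sqrt{I_j(wo)}+\sqrt{I_j(w)}\Big)+192L\Delta_j(Q)+2\mu\zeta W.$$
With $I_j$ computed for $Q_m$, define
$$\beta_m(w)=\sum_{j\in\mathcal F,\ j\le m}\Big(I_j(w)+\sum_oI_j(wo)\Big).$$
Lemma 3.2 and $\Delta_m(Q)\le1$ give $\sum_{j\le m}\Delta_j(Q)\lesssim1$. Therefore
$$\sum_w\beta_m(w)\lesssim1.\tag{8}$$
For $j\in\mathcal F$ we also have $\Delta_j(Q)\le\omega_j\le L^{-4}$. Hence $L^2\sum_j\Delta_j(Q)^2\lesssim L^{-2}$, summing over $j\le m$ in the class.

*Step 4: summation.* Apply Lemma C.1 to the seminorms of the class. It yields $\lambda_m$ with $\sum_m\lambda_m\lesssim1$ such that (7) is
$$\lesssim\sqrt{\lambda_m}\Big(\sigma\sqrt{\beta_m(w)}+\frac1L+\sqrt n\,\mu\zeta W\Big)+\mu\zeta W.$$

Within a class, $\sum_m\sqrt{\lambda_m}\lesssim\sqrt n$. Over all classes, the terms containing $1/L$ therefore sum to $\lesssim N\sqrt K/L\lesssim\sqrt K$. The terms containing $\mu$ sum to
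$$\lesssim\sum_{\text{classes}}n\mu\zeta W\lesssim\mu\sum_mW_m\sum_w\Big(\zeta^{Q_m}(w)+\frac1N\Big)\lesssim\mu(5|A|)^d\sqrt{KL}.$$

It remains to bound $\Sigma=\sum_{\text{classes}}\sum_m\sigma\sqrt{\lambda_m\beta_m(w)}$. We use (8) and Cauchy–Schwarz in two ways:
$$\Sigma^2\lesssim\Big(\sum_{\text{classes},\,m}\lambda_m\Big)\Big(\sum_{\text{classes},\,m}\sigma^2\Big)\lesssim N\sum_{m,w}\sigma_m^2(w),$$
$$\Sigma^2\le\Big(\sum_{\text{classes},\,m}\sigma^2\lambda_m\Big)\Big(\sum_{\text{classes},\,m}\beta_m(w)\Big)\lesssim K\sum_w\max_m\sigma_m^2(w).\qquad∎$$

## Appendix B. Lower Bound

Let $k=\lfloor(d_\star-2)/3\rfloor$, $d=3k+1$, $n=\lfloor|S|/(2d_\star)\rfloor$ and $T=H/2$. Then $k\ge1$, $3k\ge d_\star-5$ and $n\ge\max\{200,|S|/(3d_\star)\}$. Define
$$r_l=(2n)^{-l}\quad(0\le l\le k),\qquad r_l=(2n)^{-k}(\eta/n)^{l-k}\quad(k<l\le d).$$
Since $n\le|S|/10$, we have $2/r_d\le(|S|\eta^{-2/3})^{3k+2}\le H$. Thus $T\ge1/r_d$.

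With $c_0=10^{-8}$, set
$$\varepsilon=c_0\sqrt{\frac{n^{3k}}{dK}},\qquad\rho=\frac{\varepsilon r_d}{\eta^k},\qquad\delta_l=\frac{\varepsilon r_d}{8d\,r_l}.$$
The condition $K\ge H$ implies $\varepsilon\le c_0\eta^k$, and so $\rho\le c_0r_d$.

**States and sensor.** There is a home state $s_{\rm init}$, regarded as level $0$, and a pit. Each level $l\in[d]$ has *live* states $(l,i)^*$, for $i\in[n]$, and some *dead* states.

- At a level $l\le k$, the dead states are $(l,i)$, for $i\in[n]$, and a trap. The *dead law* puts mass $1/2$ on the trap and $1/(2n)$ on each $(l,i)$. With probability $\eta$, the state $(l,i)^*$ is read as $(l,i)$. With probability $\eta$, the trap is read as a uniform live state of its level.
- At a level $l>k$ there is one dead state, which carries the dead law. With probability $\eta$ it is read as a uniform live state of its level.

All other readings are exact. We use at most $2dn\le|S|$ states. Unused states lead home.

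**Transitions.** An instance is indexed by a key $f\in[n]^d$. The actions are *go* and *quit*, and any further actions copy *quit*.

From the pit, the agent returns home with probability $1/T$ and otherwise stays. From home and from levels $1,\dots,d$, it first reaches the goal with probability $1/T$. Failing that:

- *Quit* leads home.
- *Go* at a trap leads to the pit.
- *Go* at any other state of a level $l<d$ leads to the pit with probability $\delta_l$, and otherwise advances. A live state advances to $(l+1,f_{l+1})^*$, and a dead state advances to the dead law. Home acts as a live state with probability $\rho$, and otherwise as a dead one.
- *Go* at level $d$ is a *gamble*. A live state reaches the goal. The dead state reaches the goal or the pit with equal probability.

The *null instance* is the same, except that home always acts as a dead state. Always quitting shows that $J^\star(b)\le2Tc_{\min}=B_\star$ in every instance.

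A *round* starts at home and lasts until the agent next enters home, the pit or the goal. A reading *matches* $f$ if it is $(l,f_l)$ with $l\le k$, or $(l,f_l)^*$ with $l>k$. Ignoring exits, the first $l$ readings match with probability $r_l$ on a dead path, and with probability $\eta^{\min\{l,k\}}$ on a live path.

**Lemma B.1.** Charge a *go* action $1$ at a trap, $\delta_l$ at any other state of a level $l<d$, and $-1$ at a live state of level $d$. Charge nothing otherwise. Let $\chi$ be the total charge. For any learner, the expected cost of $K$ episodes is
$$c_{\min}\big(KT+(T-1)\,\mathbb E\chi\big).$$
In instance $f$, some policy has $\mathbb E\chi\le-\varepsilon K/20$.

*Proof.* Give potential $0$ to the goal, $2T$ to the pit, and $T$ to the other states. At each step, one plus the expected change in potential equals $T-1$ times the charge. Episodes have finite expected length under every strategy, so telescoping proves the formula.

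Consider the policy that goes exactly as long as all readings of the round match. In one round, its positive charges have mean at most $\sum_{l<d}2r_l\delta_l=\varepsilon r_d/4$. It makes a live gamble with probability
$$\rho\eta^k\prod_{l<d}(1-1/T)(1-\delta_l)\ge\varepsilon r_d/2.$$
A round has mean length at most $3$, so it ends in the goal with probability at most $3/T+2r_d\le5r_d$. By Wald's identity, the mean charge per episode is at most $-\varepsilon/20$. ∎

In the null instance the optimal charge is zero. If the learner has $\mathbb E_0\chi\ge\varepsilon K/40$ there, its regret is at least $c_{\min}(T-1)\varepsilon K/40$. So assume that $\mathbb E_0\chi<\varepsilon K/40$.

Let $G$ be the total number of gambles. Each gamble ends the episode with probability at least $1/2$. Hence $\mathbb EG\le2K$ and $\mathbb EG^2\le6K^2$ in every instance.

**Lemma B.2.** Let $\mathbb P_0$ and $\mathbb P_f$ be the laws of the observed history. The average of $\mathrm{KL}(\mathbb P_0\|\mathbb P_f)$ over keys $f$ is at most $513c_0^2$.

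*Proof.* We use the chain rule. In instance $f$, the next reading has law $p_f=(1-\lambda)p_0+\lambda q$. Here $p_0$ is its null law, $\lambda$ is the posterior probability of being live, and $q$ is its law from the live state. At home, $\lambda=\rho$. For $\lambda\le1/2$,
$$\mathrm{KL}(p_0\|p_f)\le\min\{2\lambda,\ 2\lambda^2\max(q/p_0)\}.$$
The first bound follows from $p_f\ge(1-\lambda)p_0$, and the second from the chi-square bound on KL.

Only *go* actions contribute, and only in the three cases below. In each, $\rho\le c_0r_d$ implies $\lambda\le1/2$. A fixed history at level $l$ falls under a given case for at most a fraction $n^{-l}$ of the keys.

*(a) The readings match through a level $l<d$.* Here $\lambda\le2\rho\eta^{\min\{l,k\}}/r_l$ and $q/p_0\le2n/\eta$. Each such action is charged $\delta_l$. Under $\mathbb P_0$, the expected number of them for all keys together is thus at most $\varepsilon K/\delta_l$. The averaged contribution is at most
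$$128\,dK\,\frac{n\rho^2}{\eta r_d}\sum_{l<d}\frac{\eta^{2\min\{l,k\}}}{n^lr_l}.$$
The summand is $(2\eta^2)^l$ for $l\le k$, and $2^k\eta^{3k-l}$ for $l>k$. So the sum is at most $2^{k+2}$. Also $n\rho^2/(\eta r_d)=\varepsilon^22^{-k}n^{-3k}$. This case contributes at most $512c_0^2$.

*(b) The readings match through level $d$.* Here $\lambda\le2\varepsilon$ and $q/p_0\le2$. Since $\mathbb E_0G\le2K$, the contribution is at most $32K\varepsilon^2n^{-d}$.

*(c) The readings match through level $l-1$, and the next is $(l,f_l)^*$ with $l\le k$.* Here $\lambda\le2\rho\eta^{l-2}/r_l$. Under $\mathbb P_0$ the state is a trap, so going ends the round and is charged $1$. The contribution is at most
$$\varepsilon K\max_{1\le l\le k}4\rho\,2^l\eta^{l-2}=8\varepsilon K\rho/\eta\le8K\varepsilon^2n^{-d}.$$

Cases (b) and (c) together contribute less than $c_0^2$. ∎

**Proof of Theorem 2.2.** Let $G_f$ count the gambles made after readings that all match $f$. Since $\sum_fG_f\le G$, the average of $\mathbb P_0(G_f>K/200)$ over keys is at most $400n^{-d}$. By Lemma B.2 and Pinsker's inequality, some key satisfies
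$$\mathbb P_f(G_f>K/200)\le400n^{-d}+17c_0\le10^{-6}.$$
For this key, Cauchy–Schwarz gives $\mathbb E_fG_f\le K/200+\sqrt6\cdot10^{-3}K\le K/100$.

Every live gamble either follows matching readings or follows an action of type (c) in the same round. At the first action of type (c) in a round, the state is at least as likely to be a trap as to be live. Its expected charge therefore offsets the one live gamble that may follow. A gamble after matching readings is live with probability at most $2\varepsilon$. Consequently
$$\mathbb E_f\chi\ge-2\varepsilon\,\mathbb E_fG_f\ge-\varepsilon K/50.$$

By Lemma B.1, the regret in instance $f$ is again at least $c_{\min}(T-1)\varepsilon K/40$. Substituting $c_{\min}(T-1)\ge B_\star/4$, the value of $\varepsilon$, and the bounds on $k$ and $n$ proves the theorem. ∎

**Proof of Corollary 2.3.** In this regime $d_\star\to\infty$ and $|S|^{d_\star}=H^{3/(3+2a)+o(1)}$. The factors $(3d_\star)^{d_\star}$, $(10|A|^2)^{d_\star}$ and $|S|^{O(1)}$ are all $H^{o(1)}$. Apply Theorems 2.1 and 2.2. ∎

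**Proof of Corollary 2.4.** If $\eta\le H^{-\gamma}$ then $d_\star\le3/(2\gamma)$, and Theorem 2.1 gives the guarantee.

Otherwise $\log H/\log(1/\eta)\to\infty$ along a sequence. Take $|A|=2$ and $|S|=\lceil\log^2H\rceil$. Then $d_\star\to\infty$ and $d_\star\le\frac13\log H$. Theorem 2.2 gives expected regret at least $B_\star\sqrt K(\log H)^{\omega(1)}$.

In the hard instances, every strategy finishes an episode in $O(H^2)$ expected steps from any state. The total cost therefore has second moment polynomial in $KH$. Choose $K$ and $1/\delta$ to be large fixed powers of $H$. The guarantee would then imply expected regret at most $B_\star\sqrt K(\log H)^{O(1)}$, a contradiction. ∎

## Appendix C. Auxiliary Inequalities

The first lemma is the standard elliptical potential argument (see Abbasi-Yadkori et al., 2011), stated for seminorms.

**Lemma C.1.** Let $\|\cdot\|_{(1)},\dots,\|\cdot\|_{(M)}$ be seminorms on $\mathbb R^n$ with $\|x\|_{(m)}\le X\|x\|_2$, and let $\tau>0$. There are $\lambda_m\ge0$ with $\sum_m\lambda_m\le n^2\log(1+MX^2/\tau^2)$ such that, for all $x$,
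$$\|x\|_{(m)}^2\le\lambda_m\Big(\tau^2\|x\|_2^2+\sum_{j\le m}\|x\|_{(j)}^2\Big).$$

*Proof.* John's theorem, applied modulo the kernel of each seminorm, gives $G_m\succeq0$ with $x^\top G_mx\le\|x\|_{(m)}^2\le n\,x^\top G_mx$. Put $\Lambda_m=\tau^2I+\sum_{j\le m}G_j$ and $\lambda_m=n\operatorname{tr}(\Lambda_m^{-1}G_m)$. The displayed inequality follows from $G_m\preceq\operatorname{tr}(\Lambda_m^{-1}G_m)\Lambda_m$.

By concavity of $\log\det$, the trace is at most $\log\det\Lambda_m-\log\det\Lambda_{m-1}$. Sum over $m$ and use $G_m\preceq X^2I$. ∎

**Lemma C.2** (Cohen et al., 2020, Lemma D.4). Let $X_1,X_2,\ldots\in[0,1]$ be adapted to a filtration $(\mathcal E_i)$. With probability at least $1-\delta$, for all $n$,
$$\sum_{i\le n}\mathbb E[X_i\mid\mathcal E_{i-1}]\le2\sum_{i\le n}X_i+4\log\frac{2n}\delta.$$
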